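\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.00in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\abs[1]{\left|#1\right|}
\newcommand\norm[1]{\left\Vert#1\right\Vert}
\newcommand\dia[1]{\operatorname{d}\left(#1\right)}
\newcommand\lop[1]{\operatorname{LOP}\left(#1\right)}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\begin{frontmatter}
\title{The Largest Optimal Diameter of a Linear Ordering Problem Without Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cameron, Charmot, and Pulaj introduced the optimal diameter of a binary program.
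For the linear ordering problem on $n$ items, it is twice the largest Kendall tau distance between two optimal rankings.
We ask how large it can be when no pair of items is tied, and we answer this question in the two standard tie-free models.
For tournaments, the largest optimal diameter is $n(n-1)-\Theta(n^{3/2})$.
Thus, two optimal rankings of a tournament can disagree on almost all pairs, and reversing a single arc can almost reverse the outcome.
For Kemeny aggregation with an odd number $N$ of voters and sufficiently many items, the largest optimal diameter is $\left(1-\Theta(N^{-2})\right)n(n-1)$.
Both results come from a method for breaking all ties of a sparse instance without changing its optimal rankings.
\end{abstract}

\begin{keyword}
\texttt{linear ordering problem, optimal diameter, tournament, Kemeny ranking}
\MSC[2010] 05C20 \sep 05D40 \sep 90C27 \sep 91B14
\end{keyword}
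\end{frontmatter}

\section{Introduction}
An optimal ranking says little about the data if a very different ranking is just as good.
The optimal diameter of Cameron, Charmot, and Pulaj~\cite{Cameron2020} quantifies this ambiguity, and in~\cite{Cameron2021} they use it to assess the rankability of data.
For the linear ordering problem on $n$ items, the optimal diameter is at most $n(n-1)$, and this value is attained when all comparisons are tied.
Ties cannot occur, however, in a round-robin tournament without draws or in an election with an odd number of voters.
How ambiguous can the optimum be then?

We determine the largest optimal diameter in both settings, up to a constant factor in its distance from $n(n-1)$.
For tournaments (Section~\ref{sec:tour}), it is
\[
n(n-1)-\Theta\bigl(n^{3/2}\bigr).
\]
For an odd number $N$ of voters and $n\geq n_{0}(N)$ items (Section~\ref{sec:prof}), it is
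\[
\left(1-\Theta\bigl(N^{-2}\bigr)\right)n(n-1).
\]
The upper bounds are short, and the work lies in the matching constructions.
Their common part is developed in Section~\ref{sec:gen}, where we build a sparse instance with exactly two optimal rankings that are nearly opposite, and bound the effect of breaking its ties.

To our knowledge, this extremal question has not been studied, although several earlier works are close to it.
The models in~\cite{Cameron2020,Cameron2021} and the algorithms in~\cite{Arrighi2021} find distant optima of a given instance.
The results in~\cite{Charon2011} compare optimal rankings of a tournament with the rankings produced by a different rule, and those in~\cite{George2023} compare the optima of two nearby weighted instances.
Profiles with exactly two, distant, Kemeny rankings are used in~\cite{Lederer2026}, where the number of voters is not prescribed.

Our proofs also owe much to earlier methods.
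Blowing up a digraph and filling in its missing arcs, randomly or pseudorandomly, is the idea behind the hardness proofs for ranking tournaments in~\cite{Ailon2008,Alon2006,Charbit2007}.
Those proofs only need to preserve the optimal value approximately.
We must preserve the optimal rankings exactly, with blocks of only $O(\sqrt{n})$ items, so we compare gain and loss one ranking at a time.
This requires a refinement (Lemma~\ref{lem:random}) of the $O(n^{3/2})$ bound of Spencer~\cite{Spencer1980} and Fernandez de la Vega~\cite{Vega1983} for random tournaments, and we use the dyadic argument of the latter.
In Section~\ref{sec:prof}, we use pairs of voters that cancel each other, as in~\cite{Erdos1964,McGarvey1953}.

\section{The Optimal Diameter and the Breaking of Ties}\label{sec:gen}
Let $[n]:=\{1,\ldots,n\}$.
A \emph{ranking} of a finite set $V$ is a bijection $\rho\colon V\to[\abs{V}]$.
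Given weights $a_{xy}$ for distinct $x,y\in[n]$, the \emph{linear ordering problem} $\lop{a}$ asks for a ranking that maximizes the sum of $a_{xy}$ over $\rho(x)<\rho(y)$.
The \emph{margin matrix} $b$ has entries $b_{xy}:=a_{xy}-a_{yx}$, and the pair $\{x,y\}$ is \emph{tied} if $b_{xy}=0$.
A ranking is optimal if and only if it maximizes
\[
b(\rho):=\sum_{x<y}b_{xy}\sgn\left(\rho(y)-\rho(x)\right).
\]
We identify a digraph with the instance given by its adjacency matrix.
An arc $x\to y$ is \emph{forward} in $\rho$ if $\rho(x)<\rho(y)$, and \emph{backward} otherwise.
All constants implied by $O$ and $\Theta$ are absolute.

Let $C(\sigma,\tau)$ be the set of pairs that the rankings $\sigma$ and $\tau$ order in the same way, so that their Kendall tau distance is $\binom{n}{2}-\abs{C(\sigma,\tau)}$.
The \emph{optimal diameter} is the largest squared Euclidean distance between the incidence vectors of two optimal solutions.
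By~\cite[Proposition 3.2]{Cameron2020},
\begin{equation}\label{eq:dia}
\dia{\lop{a}}=n(n-1)-2\min\left\{\abs{C(\sigma,\tau)}\colon\sigma,\tau\text{ optimal}\right\}.
\end{equation}
Pairs outside $C(\sigma,\tau)$ cancel in $b(\sigma)+b(\tau)$.
Hence, any two rankings satisfy
\begin{equation}\label{eq:conc}
b(\sigma)+b(\tau)\leq 2\sum_{\{x,y\}\in C(\sigma,\tau)}\abs{b_{xy}}.
\end{equation}
This inequality will give both upper bounds.
The rest of this section prepares the constructions.

\subsection{A Digraph with Two Optimal Rankings}
Let $m\geq 12$ be even, and write $m=2h+4$.
The digraph $G$ has the $m$ vertices $\alpha_{i},\beta_{i}$, where $0\leq i\leq h+1$.
Its \emph{fixed arcs} are
\[
\alpha_{i}\to\beta_{j}\ \ (\abs{i-j}\leq 1),\qquad\alpha_{1}\to\alpha_{0},\qquad\beta_{0}\to\beta_{1},\qquad\alpha_{h}\to\alpha_{h+1},\qquad\beta_{h+1}\to\beta_{h},
\]
and its \emph{switching arcs} are $f_{i}\colon\beta_{i-1}\to\alpha_{i+1}$ and $g_{i}\colon\beta_{i+1}\to\alpha_{i-1}$, for $i\in[h]$.
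Every vertex has at most five neighbors.
One may picture $\alpha_{i}$ and $\beta_{i}$ as the ends of the $i$th interval in a chain of overlapping intervals, which can be laid out in either direction.

Let $\sigma_{0}$ be the ranking
\[
\alpha_{1},\alpha_{0},\beta_{0},\ \ \alpha_{2},\beta_{1},\ \ \alpha_{3},\beta_{2},\ \ \ldots,\ \ \alpha_{h},\beta_{h-1},\ \ \alpha_{h+1},\beta_{h+1},\beta_{h},
\]
and let $\tau_{0}$ be its image under the automorphism of $G$ that replaces each subscript $i$ by $h+1-i$.
Both rankings are directed Hamiltonian paths of $G$.
The backward arcs of $\sigma_{0}$ are the $g_{i}$, and those of $\tau_{0}$ are the $f_{i}$.
Moreover, $\sigma_{0}$ and $\tau_{0}$ disagree on any two vertices whose subscripts differ by at least two.

For a ranking $\pi$ of $V(G)$, let $\ex(\pi)$ be its number of backward arcs minus $h$.
For $u\in V(G)$, let $G_{u}$ be the subgraph induced by the vertices whose subscripts are within two of the subscript of $u$.
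We call $u$ \emph{clean of type $\sigma_{0}$} in $\pi$ if $\pi$ agrees with $\sigma_{0}$ on every arc of $G_{u}$, and likewise for $\tau_{0}$.
Note that $G_{u}$ contains all arcs at $u$.
It also contains the vertex-disjoint arcs $f_{i}$ and $g_{i}$ for some $i$, so it contains a switching arc that avoids $u$.
The next lemma shows that a ranking with small $\ex(\pi)$ looks like $\sigma_{0}$ or $\tau_{0}$ near most vertices.

\begin{lemma}\label{lem:core}
Let $\pi$ be a ranking of $V(G)$.
\begin{enumerate}[(a)]
\item We have $\ex(\pi)\geq 0$, with equality if and only if $\pi\in\{\sigma_{0},\tau_{0}\}$.
\item At most $50\ex(\pi)$ vertices are not clean.
\item The set $V(G)$ can be partitioned into at most $2+150\ex(\pi)$ directed paths whose arcs are forward in $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i,j\in[h]$ with $\abs{i-j}\leq 1$, consider the directed cycle
\[
Z_{ij}\colon\ \beta_{i-1}\to\alpha_{i+1}\to\beta_{j+1}\to\alpha_{j-1}\to\beta_{i-1},
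\]
which consists of $f_{i}$, $g_{j}$, and two fixed arcs.
Give it the weight $\theta_{ij}:=2/5$ if $i\neq j$, the weight $3/5$ if $i=j\in\{1,h\}$, and the weight $1/5$ otherwise.
The weights add up to $h$, and the cycles through any switching arc have total weight $1$.
The cycles through the fixed arc $\alpha_{i}\to\beta_{j}$ have total weight $\theta_{i-1,j-1}+\theta_{j+1,i+1}$, where undefined terms are zero.
This is at most $4/5$, since $h\geq 4$.
The other fixed arcs lie on none of these cycles.

Each $Z_{ij}$ has a backward arc.
A \emph{defect} is a backward fixed arc, or a cycle $Z_{ij}$ with at least two backward arcs.
If $B$ is the set of backward arcs, then
\[
\abs{B}\geq\sum_{i,j}\theta_{ij}\abs{B\cap Z_{ij}}+\tfrac{1}{5}\#\{\text{fixed arcs in }B\}\geq h+\tfrac{1}{5}\#\{\text{defects}\}.
\]
Hence, $\ex(\pi)\geq0$, and there are at most $5\ex(\pi)$ defects.

If there is no defect, then exactly one of $f_{i}$ and $g_{j}$ is backward whenever $\abs{i-j}\leq1$.
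Therefore, $\pi$ agrees with $\sigma_{0}$ on all arcs or with $\tau_{0}$ on all arcs.
As these rankings are Hamiltonian paths, (a) follows.
The same argument shows that $u$ is clean if $G_{u}$ contains no defect.
A defect lies in $G_{u}$ for at most ten vertices $u$, which gives (b).

If $u$ and $v$ are adjacent, then $G_{u}$ and $G_{v}$ share three consecutive subscripts and, hence, a switching arc.
So, adjacent clean vertices have the same type.
Suppose that $s$ vertices are not clean.
Deleting them from the path $\sigma_{0}$ leaves at most $s+1$ subpaths, each of a single type, and those of type $\sigma_{0}$ are forward in $\pi$.
Take these, the analogous subpaths of $\tau_{0}$, and the $s$ remaining vertices as trivial paths.
This gives at most $3s+2$ paths and proves (c).
\end{proof}

\subsection{The Blow-Up}
Let $k$ be a positive even integer and $n:=mk$.
Split $[n]$ into \emph{blocks} $B_{u}$, $u\in V(G)$, each consisting of $k$ consecutive integers.
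The \emph{blow-up} of $G$ has an arc $x\to y$ if $x<y$ lie in the same block, or if $x\in B_{u}$ and $y\in B_{v}$ for an arc $u\to v$ of $G$.
Denote its margin matrix by $b^{0}$.
From now on, $\sigma$ and $\tau$ are the rankings that list the blocks according to $\sigma_{0}$ and $\tau_{0}$, with each block in increasing order.
Every item lies in fewer than $6k$ pairs of $C(\sigma,\tau)$, so
\begin{equation}\label{eq:few}
\abs{C(\sigma,\tau)}\leq 3nk.
\end{equation}

Fix a ranking $\rho$ of $[n]$, and define its \emph{loss} by $\Delta:=\frac{1}{2}\left(b^{0}(\sigma)-b^{0}(\rho)\right)$.
This is the number of backward arcs of $\rho$ minus $hk^{2}$.
An \emph{inversion} is a pair $x<y$ with $\rho(x)>\rho(y)$.
Let $\inv(U)$ be the number of inversions inside $U\subseteq[n]$, and let $I:=\sum_{u}\inv(B_{u})$.

Choose an \emph{anchor} $z_{u}\in B_{u}$ for each $u$, independently and uniformly at random, and let $\pi$ be the ranking of $V(G)$ that $\rho$ induces on the anchors.
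Then,
\begin{equation}\label{eq:loss}
\Delta=I+k^{2}\,\mathbb{E}\left[\ex(\pi)\right].
\end{equation}
Suppose that $\Delta=0$.
Then $I=0$, and every choice of anchors induces $\sigma_{0}$ or $\tau_{0}$.
Changing one anchor cannot turn $\sigma_{0}$ into $\tau_{0}$, so all choices induce the same ranking, and $\rho\in\{\sigma,\tau\}$.
Thus, $\sigma$ and $\tau$ have loss zero, and every other ranking has positive loss.

We now show that the blocks overlap little once a few items are set aside.

\begin{lemma}\label{lem:stray}
One can declare at most $300\Delta/k$ items \emph{stray}, and choose real intervals $J_{u}$ with $\rho(x)\in J_{u}$ for every non-stray $x\in B_{u}$, so that the following hold.
\begin{enumerate}[(a)]
\item Every point lies in at most $4+900\Delta/k^{2}$ of the intervals.
\item If $\Delta<k^{2}/3$, then every point lies in at most two of the intervals, and $J_{u}\cap J_{v}=\emptyset$ for all distinct non-adjacent $u$ and $v$.
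\end{enumerate}
\end{lemma}
\begin{proof}
Given the anchors, call $x\in B_{u}$ stray if $\rho(z_{v})$ lies between $\rho(x)$ and $\rho(z_{u})$ for some neighbor $v$ of $u$.
Let $t$ be the number of stray items.
Fix $u$, pick $x\in B_{u}$ uniformly and independently of the anchors, and let $\pi'$ be the ranking induced when $x$ replaces $z_{u}$.
Then $\pi'$ has the same distribution as $\pi$.
If $u$ is clean in both, then it has the same type in both, because $G_{u}$ has a switching arc that avoids $u$.
In that case, $\pi$ and $\pi'$ agree on all arcs at $u$, so $x$ is not stray.
By Lemma~\ref{lem:core}(b) and~\eqref{eq:loss},
\[
\mathbb{E}[t]\leq 2k\sum_{u}\mathbb{P}\left(u\text{ is not clean in }\pi\right)\leq 100k\,\mathbb{E}\left[\ex(\pi)\right]\leq 100\Delta/k.
\]
By Markov's inequality, we can fix anchors with $t\leq 300\Delta/k$ and $\ex(\pi)\leq 3\Delta/k^{2}$.

Let $J_{u}$ be the smallest interval containing the positions of the non-stray items of $B_{u}$.
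Let $u_{1}\to u_{2}\to\cdots$ be a path that is forward in $\pi$, and let $j\geq i+2$.
Then,
\[
\max J_{u_{i}}<\rho(z_{u_{i+1}})\leq\rho(z_{u_{j-1}})<\min J_{u_{j}}.
\]
So, a point lies in at most two intervals of the path, and (a) follows from Lemma~\ref{lem:core}(c).
If $\Delta<k^{2}/3$, then $\ex(\pi)=0$.
Hence, $\pi$ is a Hamiltonian path of $G$, and (b) follows.
\end{proof}

\subsection{Breaking the Ties}
The tied pairs of the blow-up are those between distinct non-adjacent blocks.
We break these ties four at a time, by directed $4$-cycles.
For $p\in[n/2]$, the \emph{couple} $p$ is the set $\{2p-1,2p\}$.
A pair of couples is \emph{free} if they lie in distinct non-adjacent blocks.
Let $\eta_{x}:=1$ for odd $x$ and $\eta_{x}:=-1$ for even $x$.

\begin{definition}
A \emph{filling} is a skew-symmetric matrix $H$, indexed by the couples, with $H_{pq}=\pm1$ on free pairs and $H_{pq}=0$ elsewhere.
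For a positive integer $w$, the associated margin matrix is
\begin{equation}\label{eq:fill}
b_{xy}:=wb^{0}_{xy}+\eta_{x}\eta_{y}H_{pq},\qquad x\in p,\ y\in q.
\end{equation}
\end{definition}

The matrix $b$ has no ties.
For distinct couples $p$ and $q$, define
\begin{equation}\label{eq:omega}
\omega_{\rho}(p,q):=\frac{1}{2}\sum_{x\in p,\ y\in q}\eta_{x}\eta_{y}\sgn\left(\rho(y)-\rho(x)\right),\qquad\Omega_{H}(\rho):=\sum_{p<q}H_{pq}\,\omega_{\rho}(p,q).
\end{equation}
Two disjoint pairs of items \emph{cross} if their items alternate in $\rho$.
We have $\omega_{\rho}(p,q)=\pm1$ if $p$ and $q$ cross, and $\omega_{\rho}(p,q)=0$ otherwise.
No couples cross in $\sigma$ or in $\tau$, so $b(\sigma)=b(\tau)$ and
\begin{equation}\label{eq:gap}
b(\sigma)-b(\rho)=2\left(w\Delta-\Omega_{H}(\rho)\right).
\end{equation}
Therefore, $\sigma$ and $\tau$ remain the only optimal rankings provided that $\Omega_{H}(\rho)<w\Delta$ whenever $\Delta>0$.
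Set $\delta:=10^{-8}$.
For rankings of small loss, any filling will do.

\begin{proposition}\label{prop:small}
If $0<\Delta\leq\delta k^{2}$, then $\Omega_{H}(\rho)\leq\Delta/2$ for every filling $H$.
\end{proposition}
\begin{proof}
We count the free pairs that cross.
By Lemma~\ref{lem:stray}(b), each of them includes a couple with a stray item.
There are at most $t:=300\Delta/k$ such couples; let $q$ be one of them.

A couple that crosses $q$ has one item on each side of $\rho(y)$ for some $y\in q$.
If it has no stray item, then it lies in one of the at most two blocks $B_{u}$ with $\rho(y)\in J_{u}$.
Suppose that $s$ couples of one block have an item on each side of $\rho(y)$.
For any two of them, $p<p'$, the later item of $p$ and the earlier item of $p'$ form an inversion.
Hence, $\binom{s}{2}\leq I\leq\Delta$ and $s\leq1+\sqrt{2\Delta}$.
Since $\Delta\geq 1$, it follows that $q$ crosses at most $t+4(1+\sqrt{2\Delta})\leq t+10\sqrt{\Delta}$ couples.
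Therefore,
\[
\Omega_{H}(\rho)\leq t\bigl(t+10\sqrt{\Delta}\bigr)\leq\bigl(300^{2}\delta+3000\sqrt{\delta}\bigr)\Delta\leq\Delta/2.\qedhere
\]
\end{proof}

Rankings of larger loss can have far more than $\Delta$ crossings, so we will need cancellation among the signs of $H$.
We control it through the following measure of disorder.

Let $U\subseteq[n]$ with $\abs{U}\geq2$.
A \emph{link} of $U$ is a pair of items that are consecutive in the natural order of $U$.
Its \emph{length} is the distance between these items in the ranking that $\rho$ induces on $U$.
The link $\{x,y\}$ \emph{covers} the non-integer points between $\rho(x)$ and $\rho(y)$.
Note that every couple contained in $U$ is a link of $U$.

\begin{definition}
A \emph{layering} of $U$ assigns a positive integer $\ell(e)$ to each link $e$ so that, for every real $L>0$, no point is covered by more than $L$ links with $\ell(e)\leq L$.
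We write $\Phi(U)$ for the minimum of $\sum_{e}\ell(e)$ over all layerings of $U$.
\end{definition}

The constant function $\abs{U}$ is a layering, so $\abs{U}-1\leq\Phi(U)\leq\abs{U}^{2}$.
We also use an observation that goes back to~\cite{Diaconis1977}:
\begin{equation}\label{eq:disp}
\text{if $x$ lies in $j$ inversions of $U$, then its natural and induced ranks in $U$ differ by at most $j$.}
\end{equation}
Indeed, the difference of these ranks is the number of inversions in which $x$ is the smaller item minus the number in which it is the larger one.

\begin{lemma}\label{lem:links}
Let $U\subseteq[n]$ with $\abs{U}\geq 2$, and let $Y>0$.
\begin{enumerate}[(a)]
\item A point is covered by at most $2Y$ links of length at most $Y$. The total length of all links is at most $\abs{U}+4\inv(U)$.
\item At most $2\Phi(U)$ pairs of couples contained in $U$ cross.
\item At most $2\sqrt{\abs{U}\Phi(U)/Y}$ links have length at least $Y$.
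\end{enumerate}
\end{lemma}
\begin{proof}
A link of length at most $Y$ that covers a point contains one of the last $\lfloor Y\rfloor$ items of $U$ before that point.
By~\eqref{eq:disp}, the length of a link is at most one plus the numbers of inversions at its two items.
Since each item lies in at most two links, (a) follows.

Now, let $\ell$ be a minimum layering.
If $p$ and $q$ cross, then $p$ covers $\rho(y)+\frac12$ for some $y\in q$.
Hence, $q$ crosses at most $2\ell(q)$ couples $p$ with $\ell(p)\leq\ell(q)$, which gives (b).

For any $L>0$, at most $\Phi(U)/L$ links have $\ell(e)>L$.
Place one non-integer point between every two items that are consecutive in the induced ranking of $U$.
The length of a link is the number of these points that it covers, so the links with $\ell(e)\leq L$ have total length at most $L\abs{U}$.
Thus, at most $\Phi(U)/L+L\abs{U}/Y$ links have length at least $Y$.
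Taking $L=\sqrt{Y\Phi(U)/\abs{U}}$ gives (c).
\end{proof}

Finally, we bound $\Phi$ in terms of the loss.
Let $r$ be a positive integer such that $2r$ divides $k$.
For $i\in[r]$, the \emph{class} $U_{i}$ is the union of the couples $p\equiv i\pmod{r}$.
Only the case $r=1$ is needed for tournaments.

\begin{proposition}\label{prop:large}
Suppose that $k\geq rm$ and $\Delta\geq\delta k^{2}$.
Then,
\begin{enumerate}[(a)]
\item $\sum_{i=1}^{r}\sqrt{\Phi(U_{i})}=O(\Delta/k)$,
\item the number of crossing pairs of couples that are not free is $O(\Delta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:stray}.
Let $t$ be the number of stray items, and let $R$ be the largest number of intervals $J_{u}$ with a common point.
By the hypotheses,
\begin{equation}\label{eq:sizes}
t=O(\Delta/k),\qquad R=O(\Delta/k^{2}),\qquad rm=O(\Delta/k),\qquad rn=O(\Delta),\qquad I\leq\Delta.
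\end{equation}

Let $I_{i}:=\sum_{u}\inv(U_{i}\cap B_{u})$, and let $\iota(x)$ be the number of inversions inside the block of $x$ that contain $x$.
If $\{x,y\}$ is an inversion inside a block and $\iota(y)\leq\iota(x)$, then $\abs{x-y}\leq2\iota(x)$ by~\eqref{eq:disp}.
A class contains two of any $2r$ consecutive integers, so at most $4\iota(x)/r+2$ items $y$ in the class of $x$ are this close to $x$.
Therefore,
\begin{equation}\label{eq:classinv}
\sum_{i=1}^{r}I_{i}\leq 8I/r+2n.
\end{equation}

Call a link of $U_{i}$ \emph{exceptional} if it contains a stray item or joins two blocks.
If $U_{i}$ has $t_{i}$ exceptional links, then $\sum_{i}t_{i}\leq2t+rm$.
Every other link $e$ of $U_{i}$ is a link of some $U_{i}\cap B_{u}$; let $\lambda(e)$ be its length there.
Put $\ell(e):=2t_{i}$ for the exceptional links and $\ell(e):=4R\lambda(e)$ for the others.

Fix a point and $L>0$.
At most $L/2$ exceptional links have $\ell(e)\leq L$.
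A non-exceptional link in $B_{u}$ covers only points of $J_{u}$.
So, by Lemma~\ref{lem:links}(a), at most $R\cdot2L/(4R)=L/2$ non-exceptional links with $\ell(e)\leq L$ cover the point.
Hence, $\ell$ is a layering, and Lemma~\ref{lem:links}(a) gives
\[
\Phi(U_{i})\leq2t_{i}^{2}+4R\left(n/r+4I_{i}\right).
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:classinv},
\[
\sum_{i=1}^{r}\sqrt{\Phi(U_{i})}\leq\sqrt{2}\,(2t+rm)+\sqrt{4R\,(9rn+32I)},
\]
and (a) follows from~\eqref{eq:sizes}.

For (b), let $\lambda'(q)$ be the length of the couple $q$ as a link of its block.
At most six blocks are equal or adjacent to that block.
By Lemma~\ref{lem:links}(a), each of them contains at most $4\lambda'(q)$ couples $p$ that cross $q$ and have $\lambda'(p)\leq\lambda'(q)$.
So, the number in question is at most $24\sum_{q}\lambda'(q)\leq24(n+4I)=O(\Delta)$.
\end{proof}

\section{The Optimal Diameter of a Tournament}\label{sec:tour}
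A \emph{tournament} is a digraph with exactly one arc between any two vertices, so that all of its margins are $\pm1$.
Its optimal rankings are also known as Slater orders or median orders.
For $w=1$, the matrix~\eqref{eq:fill} is the margin matrix of a tournament.

We choose the filling at random.
The bound below is $O(n^{3/2})$ for every ranking, as in~\cite{Vega1983,Spencer1980}, but it improves to $O(n)$ as the disorder decreases.

\begin{lemma}\label{lem:random}
There is a filling $H$ such that $\Omega_{H}(\rho)=O\bigl(\sqrt{n\,\Phi([n])}\bigr)$ for every ranking $\rho$, where $\Phi$ is taken with respect to $\rho$.
\end{lemma}
\begin{proof}
Given $\rho$, let $j\geq0$ be the least integer such that $W:=2^{j}$ satisfies $\Phi([n])\leq nW$.
Then $nW\leq2\Phi([n])$ and $j<n$.
For $0\leq i\leq j$, define the rounded ranking
\[
\rho_{i}(x):=\left\lceil\rho(x)/2^{j-i}\right\rceil.
\]
Thus, $\rho_{j}=\rho$ and $\rho_{i-1}=\lceil\rho_{i}/2\rceil$.
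Define $\omega_{\rho_{i}}$ by~\eqref{eq:omega}, with $\sgn(0)=0$, and regard it as a vector indexed by the pairs $p<q$.
Put $v_{0}:=\omega_{\rho_{0}}$ and $v_{i}:=\omega_{\rho_{i}}-\omega_{\rho_{i-1}}$ for $i\geq 1$, so that $\omega_{\rho}=v_{0}+\cdots+v_{j}$.

First, we bound the norms of these vectors.
At most $nW2^{-i}/2$ pairs of items have equal values under $\rho_{i}$.
Each such pair changes one entry of $\omega_{\rho}$ by $1/2$, and no entry changes by more than $2$.
Hence, $\norm{\omega_{\rho_{i}}-\omega_{\rho}}^{2}\leq nW2^{-i}/2$.
Also, $\norm{\omega_{\rho}}^{2}\leq2nW$ by Lemma~\ref{lem:links}(b).
The triangle inequality gives
\begin{equation}\label{eq:norm}
\norm{v_{i}}\leq3\sqrt{nW2^{-i}},\qquad0\leq i\leq j.
\end{equation}

Next, we count the vectors that can occur for a given $j$.
Let $d_{x}:=\rho_{0}(x+1)-\rho_{0}(x)$ for $x\in[n-1]$.
If $\abs{d_{x}}>2^{l}$ for an integer $l\geq0$, then the link $\{x,x+1\}$ has length at least $2^{l}W$.
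By Lemma~\ref{lem:links}(c), this happens for at most $2n2^{-l/2}$ values of $x$.
Since $\log_{2}(1+\abs{d})\leq1+\#\{l\geq0\colon\abs{d}>2^{l}\}$ for every integer $d$, we obtain
\[
\sum_{x}\log_{2}\left(1+\abs{d_{x}}\right)\leq n+2n\sum_{l\geq0}2^{-l/2}\leq8n,\qquad\text{so}\qquad\prod_{x}\left(1+\abs{d_{x}}\right)^{-2}\geq2^{-16n}.
\]
The sum of this product over all of $\mathbb{Z}^{n-1}$ is at most $3^{n-1}$, because $\sum_{d\in\mathbb{Z}}(1+\abs{d})^{-2}<3$.
As $\rho_{0}(1)\in[n]$, there are at most $n3^{n-1}2^{16n}\leq2^{19n}$ possibilities for $\rho_{0}$.
Given $\rho_{i-1}$, there are at most $2^{n}$ possibilities for $\rho_{i}$, and $\rho_{i}$ determines $v_{i}$.
So, for fixed $j$ and $i$, at most $2^{(19+i)n}$ vectors occur as $v_{i}$.

Now, choose the signs $H_{pq}$, for free pairs $p<q$, independently and uniformly.
By Hoeffding's inequality, for a fixed vector $v$, the event
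\[
\sum_{p<q}H_{pq}v(p,q)>\sqrt{2(21+i)n}\,\norm{v}
\]
has probability at most $e^{-(21+i)n}$.
The probability that it occurs for some $j$, some $i$, and some possible $v=v_{i}$ is at most
\[
n\sum_{i\geq0}2^{(19+i)n}e^{-(21+i)n}<1.
\]
Fix a filling for which none of these events occurs.
Then, by~\eqref{eq:norm}, every ranking satisfies
\[
\Omega_{H}(\rho)\leq3n\sqrt{W}\sum_{i\geq0}\sqrt{2(21+i)2^{-i}}=O\bigl(n\sqrt{W}\bigr)=O\bigl(\sqrt{n\,\Phi([n])}\bigr).\qedhere
\]
\end{proof}

We can now determine the largest optimal diameter of a tournament.

\begin{theorem}\label{thm:tour}
There are constants $\gamma_{1},\gamma_{2}>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}[(a)]
\item Every tournament on $n$ vertices satisfies $\dia{\lop{a}}\leq n(n-1)-\gamma_{1}n^{3/2}$.
\item Some tournament on $n$ vertices has exactly two optimal rankings and satisfies
\[
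\dia{\lop{a}}\geq n(n-1)-\gamma_{2}n^{3/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Spencer~\cite{Spencer1971} proved that, for some $c>0$, every large tournament has a ranking with at least $\frac12\binom{n}{2}+cn^{3/2}$ forward arcs.
Hence, $\max_{\rho}b(\rho)\geq2cn^{3/2}$.
By~\eqref{eq:conc}, any two optimal rankings agree on at least this many pairs, and (a) follows from~\eqref{eq:dia}.

For (b), first let $n=mk$ with $k\geq m$, and take $w=1$ and the filling of Lemma~\ref{lem:random}.
By Proposition~\ref{prop:large}(a) with $r=1$, there is an absolute constant $\gamma\geq1$ such that
\[
\Omega_{H}(\rho)\leq\gamma\sqrt{n}\,\Delta/k=\gamma\sqrt{m/k}\,\Delta\qquad\text{whenever }\Delta\geq\delta k^{2}.
\]
If $k\geq4\gamma^{2}m$, then this bound and Proposition~\ref{prop:small} give $\Omega_{H}(\rho)\leq\Delta/2$ for every ranking of positive loss.
By~\eqref{eq:gap}, the optimal rankings are then exactly $\sigma$ and $\tau$.

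For an arbitrary large $n$, let $m$ be the largest even integer with $m\leq\sqrt{n}/(3\gamma)$, and let $k$ be the largest even integer with $mk\leq n$.
Then $k\geq9\gamma^{2}m-2\geq4\gamma^{2}m$ and $k=O(\sqrt{n})$.
Take the above tournament on $mk$ vertices, and add $n-mk<2m$ vertices one at a time, each with arcs to all previous vertices.
An optimal ranking lists the new vertices first, in their unique consistent order, followed by $\sigma$ or $\tau$.
By~\eqref{eq:few}, the two optimal rankings agree on at most $3nk+2mn=O(n^{3/2})$ pairs.
\end{proof}

The same tournaments show how much a single game can matter, regardless of how one chooses among the optima.

\begin{corollary}\label{cor:arc}
Let $F$ be any rule that selects an optimal ranking for each tournament on $[n]$.
The largest Kendall tau distance between $F(T)$ and $F(T')$, over tournaments $T$ and $T'$ that differ in one arc, is $\binom{n}{2}-\Theta(n^{3/2})$.
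\end{corollary}
\begin{proof}
Reversing an arc changes the value of every ranking by exactly $2$.
So, the value of $F(T')$ in $T$ is within $4$ of the optimum, and~\eqref{eq:conc} shows that $F(T)$ and $F(T')$ agree on at least $2cn^{3/2}-2$ pairs, with $c$ as above.

Conversely, let $T$ be the tournament of Theorem~\ref{thm:tour}(b), and let $\rho$ be its optimal ranking other than $F(T)$.
Reverse an arc that is forward in $F(T)$ and backward in $\rho$; the switching arcs supply one.
Then $\rho$ is the only optimal ranking of the resulting tournament $T'$, so $F(T')=\rho$.
\end{proof}

\section{The Optimal Diameter of an Odd Profile}\label{sec:prof}
A \emph{profile} of $N$ \emph{voters} is a list $\pi_{1},\ldots,\pi_{N}$ of rankings of $[n]$.
It defines the instance in which $a_{xy}$ counts the voters who rank $x$ before $y$.
The optimal rankings of this instance are the Kemeny rankings of the profile.
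Its margin matrix is $\sum_{i}\chi^{\pi_{i}}$, where $\chi^{\pi}_{xy}:=\sgn(\pi(y)-\pi(x))$.
If $N$ is odd, then there are no ties.

We may now take $w$ of order $N$, but a fixed number of voters cannot produce a typical random filling.
We use instead an explicit sign matrix built from rank-one blocks, in the spirit of Kharaghani's construction of Hadamard matrices~\cite{Kharaghani1985}.
Suppose that $r2^{r+1}$ divides $k$, and let $\nu:=n/r$ be the size of a class.
Assign to each couple $p$ a vector $s(p)\in\{-1,1\}^{r}$ so that, within each class, all $2^{r}$ vectors occur equally often.
Define a skew-symmetric matrix $H^{*}$ by
\[
H^{*}_{pq}:=\begin{cases}s_{j}(p)\,s_{i}(q)&\text{if $p\subseteq U_{i}$, $q\subseteq U_{j}$, and $i<j$},\\ 1&\text{if $p<q$ lie in the same class}.\end{cases}
\]
In this section, $H$ is the filling that agrees with $H^{*}$ on the free pairs.
We define $\Omega_{H^{*}}$ as in~\eqref{eq:omega}.
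The following estimate takes the place of Lemma~\ref{lem:random}.

\begin{lemma}\label{lem:explicit}
Every ranking $\rho$ satisfies $\Omega_{H^{*}}(\rho)=O\bigl(\nu\sum_{i=1}^{r}\sqrt{\Phi(U_{i})}\bigr)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:links}(b), the pairs inside $U_{i}$ contribute at most $2\Phi(U_{i})\leq2\nu\sqrt{\Phi(U_{i})}$.
It remains to treat pairs from different classes.
Let $\mathbf{1}_{x}$ denote the $x$th standard basis vector of $\mathbb{R}^{n}$, and define
\[
\langle\phi,\psi\rangle:=\frac{1}{2}\sum_{x,y}\phi_{x}\psi_{y}\sgn\left(\rho(y)-\rho(x)\right),\qquad\phi^{p}:=\mathbf{1}_{2p-1}-\mathbf{1}_{2p}.
\]
Then $\omega_{\rho}(p,q)=\langle\phi^{p},\phi^{q}\rangle$.

List a class $U_{i}$ in the order of $\rho$ as $x_{0},\ldots,x_{\nu-1}$.
A \emph{segment of level $l$} of $U_{i}$ is a pair $D=(x_{c2^{l}},x_{(c+1)2^{l}})$, where $c,l\geq0$ are integers.
For a segment $D=(x,y)$, put $\phi^{D}:=\mathbf{1}_{x}-\mathbf{1}_{y}$.
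Given a couple $p\subseteq U_{i}$, split the interval between the indices of its two items into maximal dyadic intervals, and say that $p$ \emph{uses} the corresponding segments.
Then $\phi^{p}=\pm\sum_{D}\phi^{D}$, where the sum is over the segments used by $p$.
With the same signs, define $S(D):=\sum_{p\text{ uses }D}\pm s(p)\in\mathbb{R}^{r}$.
Thus, $\sum_{p\subseteq U_{i}}s_{j}(p)\phi^{p}=\sum_{D}S_{j}(D)\phi^{D}$, and the pairs from different classes contribute
\begin{equation}\label{eq:between}
\sum_{i<j}\ \sum_{D\text{ of }U_{i}}\ \sum_{D'\text{ of }U_{j}}S_{j}(D)\,S_{i}(D')\,\langle\phi^{D},\phi^{D'}\rangle.
\end{equation}
Here, $\langle\phi^{D},\phi^{D'}\rangle$ is $\pm1$ if $D$ and $D'$ cross, and $0$ otherwise.
The segments of one class and one level span intervals with disjoint interiors, so at most two of them cross a given segment of another class.
Let $M_{l}^{2}$ be the sum of $\norm{S(D)}^{2}$ over the segments of level $l$ of all classes.
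By the Cauchy--Schwarz inequality, the terms of~\eqref{eq:between} in which $D$ has level $l$ and $D'$ has level $l'$ add up to at most $2M_{l}M_{l'}$.
Hence,~\eqref{eq:between} is at most $2\left(\sum_{l}M_{l}\right)^{2}$.

To bound $M_{l}$, let $D$ be a segment of level $l$ of $U_{i}$, and let $\mu_{D}$ be the number of couples that use it.
For a unit vector $\zeta$ and a uniformly random $s\in\{-1,1\}^{r}$, Khintchine's inequality gives $\mathbb{E}\left[(\zeta^{T}s)^{8}\right]\leq105$.
So, by H\"older's inequality,
\[
\zeta^{T}S(D)\leq\mu_{D}^{7/8}\Bigl(\sum_{p\subseteq U_{i}}\bigl(\zeta^{T}s(p)\bigr)^{8}\Bigr)^{1/8}\leq\mu_{D}^{7/8}(105\nu)^{1/8}.
\]
It follows that $\norm{S(D)}^{2}\leq4\nu^{1/4}\mu_{D}^{7/4}$.

If $p$ uses $D$, then the index interval of $p$ contains that of $D$ but not its dyadic parent.
This confines one item of $p$ to a set of at most $2^{l}$ items, so $\mu_{D}\leq2^{l}$.
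Moreover, a couple uses at most two segments of level $l$, and none unless its length in $U_{i}$ is at least $2^{l}$.
By Lemma~\ref{lem:links}(c), the numbers $\mu_{D}$ for the segments of level $l$ of $U_{i}$ add up to at most $4\sqrt{\nu\Phi(U_{i})/2^{l}}$.
Therefore,
\[
M_{l}^{2}\leq\sum_{i=1}^{r}4\nu^{1/4}\cdot2^{3l/4}\cdot4\sqrt{\nu\Phi(U_{i})/2^{l}}=16\left(2^{l}/\nu\right)^{1/4}\nu\sum_{i=1}^{r}\sqrt{\Phi(U_{i})}.
\]
Only levels with $2^{l}<\nu$ occur, so summing a geometric series completes the proof.
\end{proof}

Next, we show that few voters suffice to produce the filled instance.

\begin{lemma}\label{lem:voters}
For odd $w$, the matrix~\eqref{eq:fill} is the margin matrix of a profile whose number of voters is odd and $O(r+w)$.
\end{lemma}
\begin{proof}
Suppose that we are given a partition of $[n]$ and two rankings of each part.
Let one voter list the parts in some order, using the first ranking of each.
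Let a second voter list the parts in the opposite order, using the second ranking of each.
The margins of this \emph{voter pair} vanish between different parts, and inside a part they are the margins of its two rankings.

We first obtain the margin $\eta_{x}\eta_{y}H^{*}_{pq}$ for all $x\in p$ and $y\in q$ with $p\neq q$.
Begin with one voter who lists $U_{1},\ldots,U_{r}$ in turn, each in decreasing order.
Add a voter pair whose parts are the odd items and the even items of each class, with both rankings of every part increasing.
Now, any $x<y$ in the same class have margin $\eta_{x}\eta_{y}$, as required, and the margins on $U_{i}\times U_{j}$ equal $1$ for $i<j$.

Let $A_{ij}^{\pm}$ be the set of $x\in U_{i}$ whose couple $p$ satisfies $\eta_{x}s_{j}(p)=\pm1$.
For $i<j$, we must subtract $2$ on $A_{ij}^{+}\times A_{ji}^{-}$ and on $A_{ij}^{-}\times A_{ji}^{+}$.
To subtract $2$ on a product $A\times A'$, use the part $A\cup A'$ with two rankings that both put $A'$ before $A$ and are opposite inside $A$ and inside $A'$.
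The pairs $\{i,j\}$ with a given value of $i+j$ modulo $r$ are disjoint, so one voter pair serves all of them, with the unused items as singleton parts.
So far, we have $2r+3$ voters.

It remains to replace the margins inside blocks and between adjacent blocks by those of $wb^{0}$.
Since $G$ has maximum degree five, a greedy coloring splits its arcs into at most nine matchings.
Take one of them, and partition $[n]$ into the sets $B_{u}\cup B_{v}$, for its arcs $u\to v$, and the remaining blocks.
There is a ranking $\pi$ such that $\chi^{\pi}$ agrees with $b^{0}$ inside every part.
Let $b'$ be the current margin matrix, produced by an odd number $N'$ of voters.
Then $w\chi^{\pi}-b'$ is produced by $w$ copies of $\pi$ and the reverses of those voters.
Since $w+N'$ is even, we can group these rankings in twos and turn them into voter pairs for the partition.
Adding these voter pairs makes the margins equal to $wb^{0}$ inside every part and changes no others.
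There are now $2N'+w$ voters, which is again odd.
Doing this for each matching yields~\eqref{eq:fill} with $O(r+w)$ voters.
\end{proof}

Combining the last two lemmas with Section~\ref{sec:gen} settles the question for odd profiles.

\begin{theorem}\label{thm:prof}
There is a constant $\gamma_{3}$ such that the following hold for every odd $N$.
\begin{enumerate}[(a)]
\item Every profile of $N$ voters on $n\geq2$ items satisfies $\dia{\lop{a}}\leq\left(1-N^{-2}\right)n(n-1)$.
\item If $n$ is sufficiently large in terms of $N$, then some profile of $N$ voters on $n$ items satisfies
\[
\dia{\lop{a}}\geq\left(1-\gamma_{3}N^{-2}\right)n(n-1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Q:=\sum_{x<y}b_{xy}^{2}$.
All margins are odd, so $Q\geq\binom{n}{2}$.
Also, $\sum_{i}b(\pi_{i})=Q$, so the optimal value is at least $Q/N$.
If two optimal rankings agree on $A$ pairs, then~\eqref{eq:conc} and the Cauchy--Schwarz inequality give $Q/N\leq\sqrt{AQ}$.
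Hence, $A\geq\binom{n}{2}/N^{2}$, and (a) follows from~\eqref{eq:dia}.

For (b), let $r\geq3$ and $m:=2r^{2}$, and let $k\geq rm$ be a multiple of $r2^{r+1}$.
The matrices $H$ and $H^{*}$ differ only on pairs that are not free.
So, if $\Delta\geq\delta k^{2}$, then Lemma~\ref{lem:explicit} and both parts of Proposition~\ref{prop:large} give
\[
\Omega_{H}(\rho)\leq\Omega_{H^{*}}(\rho)+O(\Delta)\leq O\left(\frac{mk}{r}\cdot\frac{\Delta}{k}\right)+O(\Delta)=O(r\Delta).
\]
Together with Proposition~\ref{prop:small}, this shows that some odd $w=O(r)$ satisfies $\Omega_{H}(\rho)<w\Delta$ whenever $\Delta>0$.
By~\eqref{eq:gap} and Lemma~\ref{lem:voters}, there is an absolute constant $\gamma$ such that $\sigma$ and $\tau$ are the only optimal rankings of a profile on $mk$ items whose number of voters is odd and at most $\gamma r$.

If $N<3\gamma$, then (b) is trivial once $\gamma_{3}\geq9\gamma^{2}$.
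Otherwise, take $r:=\lfloor N/\gamma\rfloor$, and let $k$ be the largest multiple of $r2^{r+1}$ with $mk\leq n$.
For large $n$, we have $k\geq rm$.
Add pairs of opposite voters to the above profile until there are exactly $N$ voters.
Then, place the remaining $n-mk<mr2^{r+1}$ items at the top of every vote, in a common order.
By~\eqref{eq:few}, the two optimal rankings agree on at most $3n^{2}/m+mr2^{r+1}n$ pairs.
This is $O(n^{2}/N^{2})$ when $n$ is sufficiently large in terms of $N$.
\end{proof}

\section{Conclusion}
The absence of ties does little to keep optimal rankings together.
Two optimal rankings of a tournament need only agree on a fraction of order $n^{-1/2}$ of the pairs (Theorem~\ref{thm:tour}), and the same is true of the rankings before and after a single arc is reversed (Corollary~\ref{cor:arc}).
For an odd number $N$ of voters, the guaranteed fraction does not vanish as $n$ grows, but it is only of order $N^{-2}$ (Theorem~\ref{thm:prof}).
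Our extremal instances have just two optimal rankings, so counting the optima would not reveal the ambiguity that the optimal diameter detects.

Several questions remain.
We have not tried to optimize the constants, and we do not know whether the gap in Theorem~\ref{thm:tour}, divided by $n^{3/2}$, has a limit.
The tournaments rely on a random filling, and an explicit construction would be of interest.
Finally, our proof of Theorem~\ref{thm:prof}(b) takes $n$ exponential in $N$, and we ask whether $n$ of order $N^{2}$ already suffices.

\end{document}
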